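# A Short Proof of Weak Convergence for the Modified General Inertial Mann Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the weak convergence theorem of Gebregiorgis, Kumam and Seangwattana for the modified general inertial Mann algorithm. The theorem concerns a nonexpansive mapping with a fixed point on a real Hilbert space, with nonnegative inertial parameters bounded away from one and relaxation parameters in an explicit compact subinterval of $(0,1)$. One summation of positive parts gives both the square summability of the steps and the convergence of the distance to each fixed point. No decreasing energy is needed, and the inertial parameters need not be monotone. This also closes a gap in the original argument. An example shows that the accompanying strong convergence statement for a viscosity algorithm is false as stated.

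*Key words and phrases.* Nonexpansive mapping, fixed point, inertia, Mann algorithm, weak convergence.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space and $S:\mathcal H\to\mathcal H$ is nonexpansive, that is,
$$\|Sx-Sy\|\le\|x-y\|\qquad(x,y\in\mathcal H).$$
We seek a point of $F(S)=\{f\in\mathcal H: Sf=f\}$.

The classical method for this problem is the iteration of Mann [10],
$$t_{n+1}=(1-c_n)t_n+c_nSt_n. \tag{1.1}$$
Following the inertial proximal method of Alvarez and Attouch [1], Boţ, Csetnek and Hendrich [4] studied (1.1) with $t_n$ replaced on the right by an extrapolated point. Dong, Cho and Rassias [8] allowed two different extrapolations:
$$t_{n+1}=(1-c_n)\big(t_n+\alpha_n(t_n-t_{n-1})\big)+c_nS\big(t_n+\gamma_n(t_n-t_{n-1})\big). \tag{1.2}$$
Gebregiorgis, Kumam and Seangwattana [9] allowed three. Their main result [9, Theorem 3.1] asserts weak convergence to a fixed point when $F(S)\ne\emptyset$, the inertial sequences are nondecreasing from zero and bounded away from one, and $c_n$ stays in an explicit interval.

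The usual proof of such a result goes back to [1]; see also [4] and [6, Lemma 2.3 and Example 2.5]. The simplest version known to us, for one inertial sequence, is that of Maulén, Fierro and Peypouquet [11, Section 2]. It starts from a one-step estimate for $\sigma_n=\|t_n-f\|^2$, where $f\in F(S)$, and continues with three arguments:

1. An energy built from $\sigma_n$, $\sigma_{n-1}$ and $\|t_n-t_{n-1}\|^2$ decreases. This uses monotonicity of the inertia.
2. The energy is bounded below, by a geometric series or by contradiction. Hence the steps are square summable.
3. Summing the positive parts of $\sigma_n-\sigma_{n-1}$ shows that $\sigma_n$ converges.

For (1.2), the first argument needs the combined coefficient $\Omega_n=(1-c_n)\alpha_n+c_n\gamma_n$ to be nondecreasing. Cortild and Peypouquet assume this [7, Hypothesis 2.1]. In [9] it is said to follow from the hypotheses, but it does not (Remark 3.2). So the theorem of [9] is not covered by [7] or [11], and its published proof has a gap.

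Our aim is to prove that theorem in full while omitting the first two arguments. We apply the third, whose idea is due to [1], to
$$X_n=\sigma_n-\sigma_{n-1}+K\|t_n-t_{n-1}\|^2$$
for a suitable constant $K$. The sum of the positive parts of $X_n$ is then bounded both above and below in terms of the sum of the squared steps, and comparing the two bounds shows that both sums are finite. Nonmonotone inertia has been treated before: Attouch and Cabot [2] handle one inertial sequence using weights that are infinite sums of products of the parameters. Our summation needs no weights.

Section 2 proves two elementary lemmas. Section 3 proves the theorem and gives a counterexample to the viscosity statement [9, Theorem 3.2]. Section 4 treats special cases, and Section 5 concludes.

## 2. PRELIMINARIES

We write $[x]_+=\max\{x,0\}$. Expanding inner products gives, for $x,y\in\mathcal H$ and every real $s$,
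$$\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2. \tag{2.1}$$

The first lemma takes the place of the three arguments listed above.

**Lemma 2.1.** *Let $\{\sigma_n\}_{n\ge0}$ and $\{\delta_n\}_{n\ge1}$ be nonnegative sequences, let $0\le\omega<1$ and $0\le L<(1-\omega)K$, and put $X_n=\sigma_n-\sigma_{n-1}+K\delta_n$. If*
$$X_{n+1}\le\omega[X_n]_++L\delta_n\qquad(n\ge1), \tag{2.2}$$
*then $\sum_n\delta_n<\infty$ and $\{\sigma_n\}$ converges.*

*Proof.* Set $P_N=\sum_{n=1}^N[X_n]_+$ and $Q_N=\sum_{n=1}^N\delta_n$. Telescoping gives $P_N\ge\sum_{n=1}^NX_n\ge KQ_N-\sigma_0$. The right side of (2.2) is nonnegative, so it also bounds $[X_{n+1}]_+$. Summing gives $P_N\le[X_1]_++\omega P_N+LQ_N$. Hence
$$(1-\omega)(KQ_N-\sigma_0)\le(1-\omega)P_N\le[X_1]_++LQ_N.$$
Since $L<(1-\omega)K$, the sequence $\{Q_N\}$ is bounded, and therefore so is $\{P_N\}$. Both are nondecreasing, so both converge. Finally, $\sigma_n-P_n$ is nonincreasing and bounded below, so $\{\sigma_n\}$ converges. □

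The second lemma is the classical combination of Browder's demiclosedness principle [5] with Opial's argument [12].

**Lemma 2.2.** *Suppose that $F(S)\neq\emptyset$, that $\lim_n\|t_n-f\|$ exists for each $f\in F(S)$, and that $St_n-t_n\to0$. Then $\{t_n\}$ converges weakly to a fixed point of $S$.*

*Proof.* The sequence is bounded. If $t_{n_j}\rightharpoonup p$, then for every $q\in\mathcal H$,
$$\|t_{n_j}-q\|^2-\|t_{n_j}-p\|^2=\|p-q\|^2+2\langle t_{n_j}-p,\,p-q\rangle\to\|p-q\|^2. \tag{2.3}$$
For $q=Sp$ this limit is at most zero, because $\|t_n-Sp\|\le\|t_n-St_n\|+\|t_n-p\|$. Thus every weak sequential cluster point lies in $F(S)$.

If $p$ and $q$ are two such points, then $\|t_n-q\|^2-\|t_n-p\|^2$ converges. By (2.3), its limit equals both $\|p-q\|^2$ and $-\|p-q\|^2$. Hence $p=q$, and the bounded sequence $\{t_n\}$ converges weakly. □

## 3. MAIN RESULTS

### 3.1. Modified General Inertial Mann Algorithm

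We state the algorithm of [9] under weaker conditions than those imposed there.

---

**Algorithm 1: Modified General Inertial Mann Algorithm**

**Initialization:** Choose $t_0,t_1\in\mathcal H$, numbers $\theta,\phi,\gamma\in[0,1)$ and $c,\xi,\lambda>0$. Put
$$m=\max\{\theta,\phi\},\qquad \kappa=\max\{\theta,\phi,\gamma\},\qquad K=\kappa(1+\kappa)+\lambda m+\xi.$$
Assume that, for all $n\ge1$:

(C1) $\theta_n\in[0,\theta]$, $\phi_n\in[0,\phi]$, $\gamma_n\in[0,\gamma]$, and $a_n,b_n,c_n\ge0$ with $a_n+b_n+c_n=1$;

(C2) $\displaystyle c\le c_n\le\frac{\lambda-mK}{\lambda(1+K)}$.

**Iterative Steps:** For $n\ge1$, set
$$\begin{cases}
w_n=t_n+\theta_n(t_n-t_{n-1}),\\
y_n=t_n+\phi_n(t_n-t_{n-1}),\\
z_n=t_n+\gamma_n(t_n-t_{n-1}),\\
t_{n+1}=a_nw_n+b_ny_n+c_nSz_n.
\end{cases} \tag{3.1}$$

---

Condition (E1) of [9] requires (C1) and, in addition, that the inertial sequences be nondecreasing and start at zero. For given $c,\xi,\lambda>0$, condition (E2) of [9] reads
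$$c\le c_n\le\frac{\lambda-|\theta-\phi|-mK}{\lambda(1+K)},$$
together with a lower bound on $\lambda$ which says that this numerator is positive. Thus (E1) and (E2) imply (C1) and (C2), and the following theorem contains [9, Theorem 3.1].

**Theorem 3.1.** *Suppose that $S:\mathcal H\to\mathcal H$ is nonexpansive with $F(S)\ne\emptyset$, and that (C1) and (C2) hold. Then the iterates $t_n$ of Algorithm 1 converge weakly to a fixed point of $S$. Moreover,*
$$\sum_n\|t_n-t_{n-1}\|^2<\infty\qquad\text{and}\qquad\sum_n\|St_n-t_n\|^2<\infty.$$

*Proof.* The upper bound in (C2) is equivalent to
$$K\Big(c_n+\frac m\lambda\Big)\le1-c_n. \tag{3.2}$$
In particular, $c_n\le1/(1+K)<1$. Put
$$d_n=t_n-t_{n-1},\qquad \alpha_n=\frac{a_n\theta_n+b_n\phi_n}{1-c_n}\in[0,m],\qquad u_n=t_n+\alpha_nd_n,\qquad r_n=Sz_n-u_n.$$
Then (3.1) takes the form (1.2):
$$t_{n+1}=(1-c_n)u_n+c_nSz_n,\qquad\text{that is,}\qquad d_{n+1}=c_nr_n+\alpha_nd_n. \tag{3.3}$$
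Fix $f\in F(S)$ and write
$$\sigma_n=\|t_n-f\|^2,\qquad X_n=\sigma_n-\sigma_{n-1}+K\|d_n\|^2,\qquad \Omega_n=(1-c_n)\alpha_n+c_n\gamma_n.$$

*Step 1: the one-step estimate.* For $s\in[0,\kappa]$, identity (2.1) with $-s$ in place of $s$ gives
$$\|t_n+sd_n-f\|^2\le\sigma_n+s\big(\sigma_n-\sigma_{n-1}+(1+\kappa)\|d_n\|^2\big).$$
Apply (2.1) to $t_{n+1}-f$, use $\|Sz_n-f\|\le\|z_n-f\|$, and insert the last inequality with $s=\alpha_n$ and $s=\gamma_n$. We obtain
$$\sigma_{n+1}-\sigma_n\le\Omega_n\big(\sigma_n-\sigma_{n-1}+(1+\kappa)\|d_n\|^2\big)-c_n(1-c_n)\|r_n\|^2. \tag{3.4}$$
By (3.3), the Cauchy–Schwarz inequality and (3.2),
$$\begin{aligned}
K\|d_{n+1}\|^2&\le K\Big(c_n+\frac{\alpha_n}{\lambda}\Big)\big(c_n\|r_n\|^2+\lambda\alpha_n\|d_n\|^2\big)\\
&\le c_n(1-c_n)\|r_n\|^2+\lambda(1-c_n)\alpha_n\|d_n\|^2.
\end{aligned} \tag{3.5}$$
Add (3.4) and (3.5). The terms in $r_n$ cancel, and $(1-c_n)\alpha_n\le\min\{\Omega_n,m\}$, so
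$$X_{n+1}\le\Omega_nX_n+g(\Omega_n)\|d_n\|^2,\qquad\text{where}\quad g(s)=(1+\kappa-K)s+\lambda\min\{s,m\}. \tag{3.6}$$

*Step 2: the constants.* Since $c_n\le1/(1+K)$,
$$0\le\Omega_n\le m+c_n(\kappa-m)\le\omega:=m+\frac{\kappa-m}{1+K}\le\kappa<1.$$
Let $L=\max_{[0,\omega]}g\ge g(0)=0$. Then (3.6) gives (2.2) with $\delta_n=\|d_n\|^2$.

The function $g$ is piecewise linear, so this maximum is attained at $0$, $m$ or $\omega$. Clearly $g(0)<(1-\omega)K$. For $s\in\{m,\omega\}$ we have $K(\omega-s)\le\kappa-s$, and hence
$$g(s)+K\omega=(1+\kappa)s+K(\omega-s)+\lambda m\le\kappa(1+s)+\lambda m\le K-\xi.$$
Therefore $L<(1-\omega)K$.

*Step 3: convergence.* By Lemma 2.1, $\sum_n\|d_n\|^2<\infty$ and $\|t_n-f\|$ converges for every $f\in F(S)$. By (3.3) and $c_n\ge c$,
$$\|St_n-t_n\|\le\|t_n-z_n\|+\|r_n\|+\|u_n-t_n\|\le2\|d_n\|+\frac{\|d_{n+1}\|+\|d_n\|}{c}.$$
Thus $\sum_n\|St_n-t_n\|^2<\infty$, and Lemma 2.2 completes the proof. □

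**Remark 3.2.**

(1) The proof in [9] states after its equation (3.10) that $\{\Omega_n\}$ is nondecreasing, and uses this at its equation (3.17). To see that this can fail, take $\theta=\phi=0$, $\gamma=\frac12$, $\xi=c=\frac14$ and $\lambda=1$. Then $K=1$, and (E2) allows any $c_n\in[\frac14,\frac12]$. Let $\gamma_1=0$ and $\gamma_n=\frac12$ for $n\ge2$, let $c_n$ alternate between $\frac14$ and $\frac12$, and let $a_n=b_n=(1-c_n)/2$. Both (E1) and (E2) hold, but $\Omega_n=c_n/2$ for $n\ge2$, which oscillates. Theorem 3.1 covers this case.

(2) With $\theta_n=\phi_n$ and $\theta=\phi$, Theorem 3.1 gives weak convergence of the algorithm (1.2) of [8] under the conditions (D1) and (D2) recalled in [9, Section 1], without their monotonicity requirement.

### 3.2. General Inertial Viscosity Algorithm

The paper [9] also states a strong convergence result, its Theorem 3.2, for a viscosity algorithm involving a contraction $v$ and nonexpansive mappings $S_k$. When $v\equiv u$ is constant and $S_k=S$, that algorithm reduces to
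$$t_{k+1}=\varepsilon_ku+(1-\varepsilon_k)Sz_k, \tag{3.7}$$
where the inertial point $z_k$ satisfies $\|z_k-t_k\|\le\zeta_k$. The assumptions on these sequences are $\varepsilon_k\in(0,1)$, $\varepsilon_k\to0$, $\sum_k\varepsilon_k=\infty$ and $\zeta_k/\varepsilon_k\to0$.

Without inertia, (3.7) is Halpern's iteration, for which these conditions on $\varepsilon_k$ are known to be insufficient; see Suzuki [13]. The same obstruction shows that [9, Theorem 3.2] is false as stated.

**Example 3.3.** Let $\mathcal H=\mathbb R$, $S_k=-I$ and $v\equiv1$. The only common fixed point is $0$. Condition (Z) of [9] holds, since $x_k-S_kx_k\to0$ forces $x_k\to0$. Take
$$\varepsilon_k=\begin{cases}(k+1)^{-1},&k\text{ odd},\\ (k+1)^{-2},&k\text{ even},\end{cases}\qquad \zeta_k=(k+1)^{-3}.$$
For the remaining parameters of [9, Algorithm 3], in the notation used there, take $\tau_k=\zeta_k$ and $\mu_k=\theta_k=\lambda_k=\frac12$. All the hypotheses then hold.

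Suppose that $t_k\to0$. Then $z_k\to0$, and (3.7) gives
$$t_{k+1}+t_k=\varepsilon_k(1+z_k)+(t_k-z_k)=\varepsilon_k(1+o(1)).$$
Subtracting this relation at $k=2j$ from the one at $k=2j+1$ yields
$$t_{2j+2}-t_{2j}=\frac{1+o(1)}{2j+2}.$$
Hence $t_{2j}\to\infty$, a contradiction.

## 4. APPLICATIONS

### 4.1. The Inertial Mann Algorithm

With one inertial sequence, Step 2 of the proof can be dispensed with. We record this case to allow a direct comparison of methods with [11], and do not claim that the statement is new (compare [2]). The threshold below is the one in [11, inequality (18)].

**Theorem 4.1.** *Let $S$ be nonexpansive with $F(S)\ne\emptyset$. Suppose that $0\le\gamma_n\le\gamma<1$ and*
$$0<c\le c_n\le\bar c<\frac{(1-\gamma)^2}{1-\gamma+2\gamma^2}.$$
*Then the sequence defined by $z_n=t_n+\gamma_n(t_n-t_{n-1})$ and $t_{n+1}=(1-c_n)z_n+c_nSz_n$ converges weakly to a fixed point of $S$.*

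*Proof.* Use the notation of the proof of Theorem 3.1 with $\alpha_n=\Omega_n=\gamma_n$ and $\kappa=\gamma$, but now take $K=(1-\gamma)(1-\bar c)/\bar c$. The bound on $\bar c$ says that $\gamma(1+\gamma)<(1-\gamma)K$. By (3.3) and convexity of the squared norm,
$$K\|d_{n+1}\|^2\le K\gamma_n\|d_n\|^2+\frac{Kc_n^2}{1-\gamma_n}\|r_n\|^2\le K\gamma_n\|d_n\|^2+c_n(1-c_n)\|r_n\|^2.$$
Adding (3.4), which holds for any $c_n\in(0,1)$, gives
$$X_{n+1}\le\gamma[X_n]_++\gamma(1+\gamma)\|d_n\|^2.$$
Lemma 2.1 applies, and Step 3 is unchanged. □

### 4.2. Constrained Convex Minimization

Let $D\subset\mathcal H$ be nonempty, closed and convex, with metric projection $P_D$. Let $h:\mathcal H\to\mathbb R$ be convex with an $\ell$-Lipschitz gradient, where $\ell>0$, and let $0<\beta<2/\ell$. The mapping $P_D(I-\beta\nabla h)$ is nonexpansive, and its fixed points are the minimizers of $h$ over $D$; see [3]. Theorem 3.1 therefore gives the following.

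**Corollary 4.2.** *If $h$ attains its minimum over $D$ and (C1) and (C2) hold, then Algorithm 1 with $S=P_D(I-\beta\nabla h)$ converges weakly to a minimizer of $h$ over $D$.*

### 4.3. Douglas–Rachford Splitting

Let $A$ and $B$ be maximal monotone operators on $\mathcal H$, let $\beta>0$, and put $J_A=(I+\beta A)^{-1}$ and $J_B=(I+\beta B)^{-1}$. The mapping $S=(2J_A-I)(2J_B-I)$ is nonexpansive, and $J_B(F(S))=(A+B)^{-1}(0)$; see [3]. Again Theorem 3.1 applies.

**Corollary 4.3.** *If $A+B$ has a zero and (C1) and (C2) hold, then Algorithm 1 with this $S$ converges weakly to a point $t$ for which $J_Bt$ is a zero of $A+B$.*

## 5. CONCLUSIONS

For a nonexpansive mapping with a fixed point, and under (C1) and (C2), weak convergence of the modified general inertial Mann algorithm follows from a one-step estimate, one summation and Opial's argument. Including the squared step inside the positive part removes the decreasing energy, the proof of its lower bound and every monotonicity assumption. This establishes [9, Theorem 3.1] on its whole parameter range. The viscosity statement [9, Theorem 3.2] requires further hypotheses, as Example 3.3 shows.
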